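# Minimax-Optimal Multi-Hierarchical signSGD under Symmetric Noise without Moment Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the optimal convergence rate of majority-vote methods under the assumptions that Yang, Zhang, Fang and Liu used for multi-hierarchical signSGD (MH-signSGD): smooth sample losses and symmetric gradient noise. Our method keeps their server, which only returns a coordinate-wise majority, and exchanges one bit per coordinate in each direction. With $M$ workers, $3K$ votes and $O(K)$ gradient evaluations per worker, its expected squared gradient norm is $O(1/K+1/\sqrt{MK})$. If the median noise magnitude is uniformly bounded, the rate improves to $O(1/K+(MK)^{-2/3})$. The bounds contain no dimension or logarithmic factors, and the noise need not have a mean or a density. A matching lower bound shows that no algorithm does better by more than an absolute constant, even with unlimited communication.**

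***Index Terms*—Distributed optimization, majority vote, symmetric heavy-tailed noise, variance reduction, lower bounds.**

## I. Introduction

When a large model is trained on many machines, exchanging gradients can cost more than computing them. In signSGD with majority vote [2], [3], each worker sends only the signs of its stochastic gradient, and the server returns the majority sign of each coordinate. Yang *et al.* [1] call this method MH-signSGD. Assuming smooth sample losses and unbiased symmetric noise, they derive an approximate bound of order $1/\sqrt{MK}$ on the expected squared gradient norm after $K$ iterations with $M$ workers.

These assumptions place no bound on the noise. The derivation, however, uses a Taylor coefficient that is positive only when the noise has positive density at zero. Without that property MH-signSGD need not converge (Section III). This leaves two questions: what is the best rate under the stated assumptions, and can majority vote attain it?

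Earlier results answer neither question. The speedup in [2], [3] uses unimodal noise of finite variance. For symmetric heavy-tailed noise, Kornilov *et al.* [4] and Armacki *et al.* [5] reach gradient norm $\epsilon$ with order $\epsilon^{-4}$ samples, under further conditions on the noise law. Variance reduction [6], [7] gives $\epsilon^{-3}$ under bounded variance. Its guarantees worsen under weaker moment bounds [8], and become $\epsilon^{-4}$ when the variance grows with the distance traveled [9].

Combining variance reduction with voting has also been difficult. The bounds of [10] either have an error floor or are of order $\sqrt{d/K}$ in squared norm, where $d$ is the dimension. The closest result to ours is by Jiang, Li and Zhang [11]. They obtain $O(a/K+a/(MK)^{2/3})$, where the compression factor $a$ equals $d$ for their scaled sign compressor. They assume bounded second moments, and they replace the vote by a server that accumulates real-valued increments. Their analysis covers heterogeneous data and mean-square smoothness, whereas we stay in the setting of [1].

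Our contributions are the following:

- We give a majority-vote method with a dimension-free guarantee under the assumptions of [1], even after unbiasedness is dropped. A uniform bound on the *median* noise magnitude raises the exponent of $MK$ from $1/2$ to $2/3$.
- We prove that the bias of a dithered vote on recursive gradient estimates is no larger in order than the smoothness error of one step. This holds although the estimates are skewed, dependent across workers and possibly non-integrable.
- We prove a lower bound that matches in every parameter and applies to full-precision algorithms.

Section II presents the method and the results, Section III gives two examples, and Section IV concludes. Complete proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm. Signs are taken entrywise, with $\mathrm{sign}(0)=1$. We write $\mathrm{rms}(X)=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

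## II. Algorithm and Convergence Analysis

### A. The Tracked MH-signSGD Algorithm

Let $g=\nabla f$, let $G(x,\zeta)$ be the gradient of the loss on sample $\zeta$, and let $\xi(x,\zeta)=G(x,\zeta)-g(x)$. All workers draw independent samples from one distribution.

In each vote, the workers use a shared seed to draw a fresh Haar orthogonal matrix $U$. If $d$ is a power of two, a normalized Hadamard matrix with independent random column signs also works and takes $O(d\log d)$ time to apply. A *dither* $\nu$ is a sum of four independent uniform variables on $[-1,1]$.

**Algorithm 1** $\mathrm{Vote}(v_1,\dots,v_M)$ with dither level $\tau$.

1. **Worker $j$:** send $b_j=\mathrm{sign}(\sqrt d\,Uv_j+\tau\nu_j)$, where the entries of $\nu_j$ are fresh independent dithers.
2. **Server:** broadcast $b=\mathrm{sign}(\sum_j b_j)$.
3. **Each worker:** return the unit vector $U^{\top}b/\sqrt d$.

Each worker tracks the gradient recursively. Every $q$ iterations it *refreshes* its estimate from $n$ new samples:

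$$\mathrm{Center}(x,n)=\arg\min_v\sum_{l=1}^n\sqrt{\sigma^2+\|G(x,\zeta_l)-v\|^2}.$$

Given $\sigma,\eta>0$ and an integer $1\le q\le K$, set

$$\tau=C_0\Big(\frac{\sigma}{\sqrt q}+L\eta\sqrt q\Big),\qquad \gamma=\frac{\Delta}{\eta K}+L\eta+\frac{\tau}{\sqrt M}.\tag{1}$$

Here $L$ and $\Delta$ come from the assumptions below. The absolute constants $C_0\geq1$ and $n_0$ are fixed in Appendix A.

**Algorithm 2** Tracked MH-signSGD.

1. Draw shared independent uniform indices $k_1,k_2\in\{0,\dots,K-1\}$.
2. **Descent.** For $k=0,\dots,K-1$:
   - If $q$ divides $k$, worker $j$ sets $v_{k,j}=\mathrm{Center}(x_k,\max\{q,n_0\})$.
   - Otherwise it draws $\zeta_{k,j}$ and sets $v_{k,j}=v_{k-1,j}+G(x_k,\zeta_{k,j})-G(x_{k-1},\zeta_{k,j})$.
   - Set $x_{k+1}=x_k-\eta\,\mathrm{Vote}(v_{k,1},\dots,v_{k,M})$.
3. **Selection.** For $k\in\{k_1,k_2\}$:
   - Worker $j$ sets $\tilde v_j=v_{k,j}$ if $q=K$, and $\tilde v_j=\mathrm{Center}(x_k,\max\{K,n_0\})$ otherwise.
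   - From $w_0=0$, run $w_{l+1}=w_l+\gamma\,\mathrm{Vote}(\tilde v_1-w_l,\dots,\tilde v_M-w_l)$ for $l<K$.
   - Set $\bar w_k=K^{-1}\sum_{l<K}w_l$.
4. Output $\hat x=x_k$ for the index $k\in\{k_1,k_2\}$ with smaller $\|\bar w_k\|$.

The ingredients have precedents. The recursion is that of SARAH and SPIDER [6], [7], and the refresh is a Huber-type estimator [12]. Adding noise before a vote appears in [13], rotation with dithered one-bit quantization in [14], and selection among random iterates in [15].

### B. Main Theoretical Results

**Assumption 1** (Lower Boundedness). *The function $f$ is differentiable and $f(x_0)-\inf f\le\Delta$.*

**Assumption 2** (Smooth Samples). *For all $x,y,\zeta$, $\|G(x,\zeta)-G(y,\zeta)\|\le L\|x-y\|$.*

**Assumption 3** (Symmetric Noise). *For each $x$, the vectors $\xi(x,\zeta)$ and $-\xi(x,\zeta)$ have the same law.*

These are Assumptions 1, 3 and 4 of [1], with symmetry read as symmetry of the noise vector. We take $L,\Delta>0$. To state the rate, let $0<\sigma_0<\infty$ and $\bar\sigma\in[\sigma_0,\infty]$ satisfy

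$$\mathbb P(\|\xi(x_0,\zeta)\|\le\sigma_0)\ge\tfrac12,\qquad \mathbb P(\|\xi(x,\zeta)\|\le\bar\sigma)\ge\tfrac12\quad\text{for all }x.\tag{2}$$

This is no restriction, because a finite $\sigma_0$ always exists and $\bar\sigma=\infty$ is allowed. Define

$$\mathcal R=\frac{L\Delta}{K}+\frac{\sigma_0^2}{MK}+\min\left\{\frac{L\Delta}{\sqrt{MK}},\ \Big(\frac{L\Delta\bar\sigma}{MK}\Big)^{2/3}\right\}.$$

**Theorem 1** (Convergence of Tracked MH-signSGD). *Let Assumptions 1–3 hold. If $\bar\sigma^2\ge L\Delta\sqrt{MK}$, choose*

$$\sigma=\sigma_0,\qquad \eta=\sqrt{\frac{\Delta}{LK(1+\sqrt{K/M})}},\qquad q=K.$$

*Otherwise choose*

$$\sigma=\bar\sigma,\qquad \eta=\min\Big\{\sqrt{\frac{\Delta}{LK}},\Big(\frac{M\Delta^2}{K^2L\bar\sigma}\Big)^{1/3}\Big\},\qquad q=\min\Big\{K,\Big\lceil\frac{\bar\sigma}{L\eta}\Big\rceil\Big\}.$$

*For all $d,M,K\ge1$, Algorithm 2 uses at most $3K$ votes and $CK$ gradient evaluations per worker, and*

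$$\mathbb E\|\nabla f(\hat x)\|^2\le C\,\mathcal R.$$

**Remark 1.** Fix $L,\Delta,\sigma_0,\bar\sigma$. When $\bar\sigma=\infty$, Theorem 1 gives the order $1/\sqrt{MK}$ sought in [1] for all $M\le K$. When $\bar\sigma<\infty$, it gives the faster order $(MK)^{-2/3}$ for all $M\le\sqrt K$. The method needs $L$, $\Delta$ and the noise levels as inputs, and its batch size is constant only on average. We have not optimized the constants.

Taking $M=1$ gives a centralized result.

**Corollary 2** (Centralized Complexity). *Under Assumptions 1–3 and for $0<\epsilon^2\le L\Delta$, one machine attains $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with*

$$O\Big(\frac{L\Delta+\sigma_0^2}{\epsilon^2}+\min\Big\{\frac{L^2\Delta^2}{\epsilon^4},\frac{L\Delta\bar\sigma}{\epsilon^3}\Big\}\Big)$$

*gradient evaluations.*

For the converse, an *$(M,K)$-algorithm* is any randomized procedure with $K$ adaptive rounds. In each round it chooses $M$ pairs consisting of a point and the label of a new or previously used sample. It receives the corresponding sample gradients exactly, and it may output any point.

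**Theorem 3** (Matching Lower Bound). *For all $L,\Delta,\sigma_0,\bar\sigma,M,K$ there is a dimension $d$ with the following property. For every $(M,K)$-algorithm, some problem satisfying Assumptions 1–3 and (2) has*

$$\mathbb P\big(\|\nabla f(\hat x)\|^2\ge c\min\{\mathcal R,L\Delta\}\big)\ge\tfrac12.$$

**Remark 2.** Algorithm 2 is an $(M,CK)$-algorithm, and $\|\nabla f(x_0)\|^2\le2L\Delta$. The dimension-free minimax error is therefore $\Theta(\min\{\mathcal R,L\Delta\})$, and majority vote attains it. In particular, for fixed $K$, no method has worst-case error tending to zero as $M\to\infty$.

**Remark 3.** The lower bounds of [9], [16] have the same exponents, but they assume only mean-square smoothness and do not impose symmetry. Our proof adapts the weakly hidden block chain that Peng, Tang and Jia [17] built for finite sums. A cutoff in the style of [16] keeps its noise uniformly bounded. We also make the noise symmetric and zero at $x_0$, and we allow parallel queries.

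### C. Proofs of the Main Results

*Outline for Theorem 1.* The average of the workers' signs splits into a symmetrized part, which has the correct sign, and a remainder. A recursion for the empirical characteristic function of the tracking errors bounds the remainder by order $M^{-1/2}+L\eta/\tau$. A vote therefore acts like a normalized gradient step with error $\tau/\sqrt M+L\eta$. This bounds the average gradient norm in mean square, and selection converts that into a bound at one point. Appendix A gives the proof.

*Outline for Theorem 3.* The gradient stays large until a sequence of hidden directions has been found. Each direction is observed at signal-to-noise ratio $\delta$ and costs order $1+1/(M\delta^2)$ rounds. Two choices of $\delta$ and one quadratic instance give the three terms of $\mathcal R$. Appendix B gives the proof.

## III. Analytical Examples

We report no experiments. Two examples illustrate the scope of Theorem 1.

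*1) Two-point noise.* Let $f(x)=\sqrt{1+x^2}$, $x_0=1$ and $G(x,\zeta)=f'(x)+\zeta$, with $\zeta$ uniform on $\{-2,2\}$. All assumptions of [1] hold. Since $|f'|<1$, every stochastic gradient has the sign of $\zeta$.

With batch size one, odd $M$ and deterministic learning rates, the original MH-signSGD is thus a symmetric random walk. Hence $\mathbb P(x_k\ge1)\ge1/2$ and $\mathbb E f'(x_k)^2\ge1/4$ for every $k$. So [1, Theorem 1] does not hold as stated, and either the method or the assumptions must change. Algorithm 2 attains $O(1/K+(MK)^{-2/3})$ on this problem.

*2) Growing Cauchy noise.* Let $f$ be smooth and bounded below. Let $G(x,\zeta)=g(x)+\zeta_1+\zeta_2(x-x_0)$, where $\zeta_1$ is a symmetric Cauchy vector and $\zeta_2$ is an independent fair sign. The noise has no mean and $\bar\sigma=\infty$. Theorem 1 still gives $O(1/K+1/\sqrt{MK})$.

## IV. Conclusion

With smooth samples and symmetric noise, one-bit majority vote attains the minimax rate of full-precision parallel optimization. That rate depends on the noise only through medians. We do not know whether it can be attained by voting without knowledge of the problem parameters, or when only the individual noise coordinates are symmetric.

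## References

[1] H. Yang, X. Zhang, M. Fang, and J. Liu, "Adaptive multi-hierarchical signSGD for communication-efficient distributed optimization," 2020.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," *ICML*, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," *ICLR*, 2019.

[4] N. Kornilov *et al.*, "Sign operator for coping with heavy-tailed noise in non-convex optimization: High probability bounds under $(L_0,L_1)$-smoothness," arXiv:2502.07923.

[5] A. Armacki, D. Bajovic, D. Jakovetic, and S. Kar, "Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization," arXiv:2507.09093.

[6] L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

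[7] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[8] A. Fradin, A. Sadiev, L. Condat, and P. Richtárik, "Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise," arXiv:2512.18713.

[9] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi, "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," arXiv:2604.16620.

[10] W. Jiang, S. Yang, W. Yang, and L. Zhang, "Efficient sign-based optimization: Accelerating convergence via variance reduction," arXiv:2406.00489.

[11] W. Jiang, Z. Li, and L. Zhang, "Revisiting distributed sign-based variance reduction," arXiv:2609.18656.

[12] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[13] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," *NeurIPS*, 2020.

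[14] A. Stollenwerk and L. Jacques, "Flattened one-bit stochastic gradient descent: Compressed distributed optimization with controlled variance," arXiv:2405.11095.

[15] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[17] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

## Appendix A: Proof for Theorem 1

### 1) Preliminaries

Let $\Pi_r$ be the projection onto the ball of radius $r$ about zero. By symmetry, $\Pi_r\xi(x,\zeta)-\Pi_r\xi(y,\zeta)$ has mean zero. Its norm is at most $L\|x-y\|+\|g(x)-g(y)\|$. Dominated convergence as $r\to\infty$ gives

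$$\mathbb E[G(x,\zeta)-G(y,\zeta)]=g(x)-g(y).\tag{3}$$

In particular, $f$ is $L$-smooth.

Each row $u$ of $\sqrt d\,U$ is uniform on the sphere of radius $\sqrt d$ or on $\{\pm1\}^d$. In both cases, for fixed $v$,

$$\mathbb E\langle u,v\rangle^2=\|v\|^2,\qquad \mathbb E\langle u,v\rangle^4\le3\|v\|^4,\qquad \mathbb E\langle u,v\rangle^6\le15\|v\|^6.\tag{4}$$

Hölder's inequality then gives $\mathbb E|\langle u,v\rangle|\ge\|v\|/\sqrt3$.

**Lemma A.1.** *Suppose $\mathbb P(\|\xi(x,\zeta)\|\le\sigma)\ge1/2$. Then $a=\mathrm{Center}(x,n)-g(x)$ is symmetric. There is an event, called success, of probability at least $1-C/n^2$, such that $\mathbb E[\|a\|^4\mathbf 1_{\rm success}]\le C\sigma^4/n^2$.*

*Proof.* The vector $a$ is the unique minimizer of $\Psi(w)=n^{-1}\sum_l\sqrt{\sigma^2+\|\xi_l-w\|^2}$. Negating every $\xi_l$ negates $a$, which proves symmetry.

The vector $\nabla\Psi(0)$ is an average of independent mean-zero vectors of norm at most one. Expanding the fourth power gives $\mathbb E\|\nabla\Psi(0)\|^4\le3/n^2$. Declare success if $\|\nabla\Psi(0)\|<1/45$ and at least $n/4$ samples have $\|\xi_l\|\le\sigma$. By the Markov and Hoeffding inequalities, failure has probability at most $C/n^2+e^{-n/8}\le C/n^2$.

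The Hessian of $\sqrt{\sigma^2+\|y\|^2}$ is at least $\sigma^2(\sigma^2+\|y\|^2)^{-3/2}I$. On success, therefore, $\nabla^2\Psi\succeq I/(45\sigma)$ on $\|w\|\le\sigma$. The radial derivative of $\Psi$ is then positive whenever $45\sigma\|\nabla\Psi(0)\|<\|w\|\le\sigma$. By convexity, $\|a\|\le45\sigma\|\nabla\Psi(0)\|$. □

Both parameter choices in Theorem 1 meet the hypothesis of Lemma A.1 at every refresh. We condition on $k_1,k_2$ until the end of Step 4. The descent phase is independent of them.

Every vote has inputs $h+e_1,\dots,h+e_M$. The *target* $h$ is $g(x_k)$ during descent and $g(x_k)-w_l$ during selection. The errors have the form

$$e_j=a_j+\sum_{l=1}^{m}\omega_{l,j},\qquad 0\le m<q.$$

We use the following properties.

- Given the history before the underlying refresh, the $a_j$ are i.i.d. and satisfy Lemma A.1 with $n\ge\max\{q,n_0\}$.
- Given the history before their samples are drawn, $\omega_{l,1},\dots,\omega_{l,M}$ are i.i.d. By (3), they have mean zero and norm at most $\alpha=2L\eta$.
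- The matrix and dithers of the current vote are independent of all earlier variables.

Call a refresh *spoiled* if more than $M/4$ workers fail. By Markov's inequality, this has conditional probability at most $C/n^2$.

### 2) Asymmetry of the errors

Let $\varphi(y)=\mathbb E\,\mathrm{sign}(y+\tau\nu)$.

**Lemma A.2.** *For a row $u$ of the current matrix $\sqrt d\,U$, let*

$$B=\sup_{y\in\mathbb R}\Big|\frac1{2M}\sum_j\big[\varphi(y+\langle u,e_j\rangle)-\varphi(y-\langle u,e_j\rangle)\big]\Big|.$$

*Then $\mathrm{rms}(B)\le C(M^{-1/2}+L\eta/\tau)$.*

*Proof.* Rescale so that $\tau=1$. By (1), $q\alpha^2\le4$. The dither has characteristic function $\psi(t)=(\sin t/t)^4$, so Fourier inversion gives $\varphi(y)=\frac2\pi\int_0^\infty\psi(t)\sin(ty)\,dt/t$. Put

$$Z_l(t)=\frac1M\sum_j\exp\big(\mathrm it\langle u,a_j+\omega_{1,j}+\dots+\omega_{l,j}\rangle\big).$$

The expression inside the absolute value equals

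$$\frac2\pi\int_0^\infty\psi(t)\cos(ty)\,\mathrm{Im}\,Z_m(t)\,\frac{dt}t.\tag{5}$$

Let $\mathbb E_l$ condition on $u$ and on the history before the $\omega_{l,j}$ are drawn. Put $\chi_l(t)=\mathbb E_l\exp(\mathrm it\langle u,\omega_{l,1}\rangle)$ and $P_l=\chi_1\cdots\chi_l$, with $P_0=1$. We bound the contribution to (5) of each term in

$$\mathrm{Im}\,Z_m=\mathrm{Im}(Z_m-P_mZ_0)+\mathrm{Re}\,Z_0\,\mathrm{Im}\,P_m+\mathrm{Re}\,P_m\,\mathrm{Im}\,Z_0.$$

*First term.* We have

$$Z_l-P_lZ_0=\chi_l(Z_{l-1}-P_{l-1}Z_0)+(Z_l-\chi_lZ_{l-1}).$$

Under $\mathbb E_l$, the first summand is fixed. The second is an average of $M$ independent centered variables, and has second moment at most $t^2\mathbb E_l\langle u,\omega_{l,1}\rangle^2/M$. Since $|\chi_l|\le1$, induction and (4) give

$$\mathrm{rms}(Z_m-P_mZ_0)\le t\sqrt{q\alpha^2/M}\le2t/\sqrt M.$$

*Second term.* The increments are centered and $|\sin s-s|\le|s|^3/6$. Hence

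$$|\mathrm{Im}\,P_m|\le\sum_l|\mathrm{Im}\,\chi_l|\le\frac{t^3}6\sum_l\mathbb E_l|\langle u,\omega_{l,1}\rangle|^3.$$

By Jensen's inequality and (4), the right side has rms at most $Ct^3q\alpha^3\le Ct^3\alpha$.

Now use $|\cos(ty)|\le1$, $|Z_0|\le1$ and $\int_0^\infty(1+t^2)\psi(t)\,dt<\infty$. By Minkowski's inequality, the first two terms contribute at most $C(M^{-1/2}+\alpha)$ to $\mathrm{rms}(B)$.

*Third term.* Fix $y$, $u$ and the whole history. Then $\psi(t)\cos(ty)\,\mathrm{Re}\,P_m(t)$ is the characteristic function of a symmetric variable $X$ with a density. Write $A_j=\langle u,a_j\rangle$. By inversion, the contribution to (5) is

$$\frac1M\sum_j\mathrm{sign}(A_j)\,\mathbb P_X(|X|\le|A_j|).$$

Its absolute value is at most

$$\sup_{r>0}\Big|\frac1M\sum_j\mathrm{sign}(A_j)\mathbf 1\{|A_j|\ge r\}\Big|.$$

This bound involves neither $y$ nor the increments. Given $u$, the history before the refresh and the magnitudes $|A_j|$, the nonzero $A_j$ have independent fair signs. Order them by decreasing magnitude. Doob's inequality bounds the rms of the supremum by $2/\sqrt M$. □

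### 3) Progress of the votes

**Lemma A.3.** *Let a vote with target $h$ return $p$. Put $Y=\|Uh\|_1/\sqrt d$, and let $J$ indicate that the underlying refresh is spoiled. If $C_0$ is large enough, then*

$$\langle h,p\rangle\ge Y-\tfrac1{16}\|h\|-2J\|h\|-\Xi,$$

*where $\Xi\ge0$ and $\mathrm{rms}(\Xi)\le C(\tau/\sqrt M+L\eta)$.*

*Proof.* Put $\tilde e_j=e_j-a_j\mathbf 1\{j\text{ failed}\}$ and $W=M^{-1}\sum_j\|\tilde e_j\|^2$. We first control $W$.

Let $\beta^2=C\sigma^2/q+q\alpha^2$, with $C$ large enough for Lemma A.1. The Doob decomposition over the refresh and the $m$ increments writes $W$ as a predictable part, which is at most $\beta^2$, plus a martingale $N$. The martingale differences are the conditionally centered versions of

$$\frac1M\sum_j\|a_j\|^2\mathbf 1\{j\text{ succeeded}\}\quad\text{and}\quad\frac1M\sum_j\big(2\langle\tilde e_j^{(l-1)},\omega_{l,j}\rangle+\|\omega_{l,j}\|^2\big).$$

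Here $\tilde e_j^{(l-1)}$ is the partial sum before increment $l$, and $\mathbb E\|\tilde e_j^{(l-1)}\|^2\le\beta^2$. Conditional independence across workers gives

$$\mathbb EN^2\le\frac{\beta^4+q(8\beta^2\alpha^2+2\alpha^4)}M\le\frac{11\beta^4}M.$$

Fix $C_0$ so that $2\beta^2\le\tau^2/8192$. On $\{W>2\beta^2\}$ we have $N>\beta^2$ and $W\le2N\le2N^2/\beta^2$. Therefore

$$\mathbb E\big[W\mathbf 1\{W>\tau^2/8192\}\big]\le22\beta^2/M\le\tau^2/M.\tag{6}$$

If $J=1$, the lemma follows from $Y\le\|h\|$ and $\|p\|=1$. Suppose $J=0$. Let $u_i$ be the rows of $\sqrt d\,U$, and put

$$y_i=\langle u_i,h\rangle,\qquad s_i=\Big(\frac8M\sum_j\langle u_i,\tilde e_j\rangle^2\Big)^{1/2}.$$

Then $d^{-1}\sum_iy_i^2=\|h\|^2$ and $d^{-1}\sum_is_i^2=8W$. Call coordinate $i$ *wrong* if its broadcast sign is opposite to $y_i\neq0$. We have

$$\langle h,p\rangle=Y-\frac2d\sum_{i\text{ wrong}}|y_i|.\tag{7}$$

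At most $M/8$ workers have $|\langle u_i,\tilde e_j\rangle|>s_i$, and at most $M/4$ failed. So at least $5M/8$ workers have $|\langle u_i,e_j\rangle|\le s_i$. As $|\nu|\le4$, every wrong coordinate satisfies $|y_i|\le s_i+4\tau$.

*Wrong coordinates with $s_i\le\tau$.* Here $|y_i|\le5\tau$. Let $V_i$ be the average of the workers' signs, and define

$$\begin{aligned}S_i&=\frac1{2M}\sum_j\big[\varphi(y_i+\langle u_i,e_j\rangle)+\varphi(y_i-\langle u_i,e_j\rangle)\big]\\&=\frac{\mathrm{sign}(y_i)}M\sum_j\mathbb P_\nu\big(|\langle u_i,e_j\rangle+\tau\nu|\le|y_i|\big).\end{aligned}$$

The density of $\nu$ is bounded below on $[-2,2]$, so $\mathrm{sign}(y_i)S_i\ge c|y_i|/\tau$. Since $y_iV_i\le0$, it follows that $|y_i|\le C\tau|V_i-S_i|$.

For every $i$, the variance of $V_i$ over the dithers is at most $1/M$. Its mean over the dithers differs from $S_i$ by at most the quantity $B$ of Lemma A.2. Thus

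$$\mathrm{rms}(V_i-S_i)\le C(M^{-1/2}+L\eta/\tau).\tag{8}$$

*Wrong coordinates with $s_i>\tau$.* They form a fraction at most $8W/\tau^2$ of all coordinates and satisfy $|y_i|\le5s_i$. By Cauchy–Schwarz, their contribution to the loss in (7) is at most

$$\min\big\{2\|h\|\sqrt{8W}/\tau,\ 10\sqrt{8W}\big\}\le\tfrac1{16}\|h\|+10\sqrt{8W}\,\mathbf 1\{W>\tau^2/8192\}.$$

Let $\Xi$ be the last term plus $C\tau d^{-1}\sum_i|V_i-S_i|$. Bounds (6) and (8) complete the proof. □

**Lemma A.4.** *For the $K$ votes of the descent loop or of one selection loop, $A=\sum_l\|h_l\|$ satisfies*

$$\mathrm{rms}(A)\le6\,\mathrm{rms}\Big(\big(\textstyle\sum_l\langle h_l,p_l\rangle\big)_+\Big)+11\,\mathrm{rms}\Big(\textstyle\sum_lJ_l\|h_l\|\Big)+CK\gamma.$$

*Proof.* Steps have fixed length, so $A$ is bounded. We use the standard compensator argument. Let $A_l=\sum_{r\le l}\|h_r\|$, which is known before vote $l$. By (4), $Y_l$ has conditional mean at least $\|h_l\|/\sqrt3$. Hence

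$$\mathbb EA^2\le2\,\mathbb E\sum_lA_l\|h_l\|\le2\sqrt3\,\mathbb E\sum_lA_lY_l\le4\,\mathrm{rms}(A)\,\mathrm{rms}\Big(\sum_lY_l\Big).$$

So $\mathrm{rms}(A)\le4\,\mathrm{rms}(\sum_lY_l)$. Bound $\sum_lY_l$ by Lemma A.3 and move $\mathrm{rms}(A)/4$ to the left. □

### 4) Descent and selection

*Descent.* Write $g_k=g(x_k)$ and $A=\sum_{k<K}\|g_k\|$. By smoothness,

$$\sum_k\langle g_k,p_k\rangle\le\Delta/\eta+KL\eta/2\le K\gamma.$$

Divide the iterations into epochs, each starting with a refresh. If epoch $r$ has length $q_r\le q$ and starts at index $k$, put $H_r=q_r(\|g_k\|+qL\eta)$. This quantity is known before the refresh and bounds the sum of the gradient norms in the epoch. Also $\sum_rH_r\le A+2KqL\eta$.

Let $n=\max\{q,n_0\}$. The indicator $J_r$ that epoch $r$ is spoiled has conditional mean at most $C/n^2$. Split $\sum_rJ_rH_r$ into its predictable and martingale parts, and use $\sum_rH_r^2\le(\sum_rH_r)^2$. This gives

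$$\mathrm{rms}\Big(\sum_rJ_rH_r\Big)\le\frac Cn\,\mathrm{rms}\Big(\sum_rH_r\Big)\le\frac C{n_0}\mathrm{rms}(A)+CKL\eta.$$

Fix $n_0$ so that $11C/n_0\le1/2$. Lemma A.4 yields

$$\mathrm{rms}(A)\le CK\gamma.\tag{9}$$

*Selection.* By (1), $L\eta\le\gamma$ and $L\Delta\le K\gamma^2$. For a candidate index $k$,

$$\|g_k\|^2\le2L(f(x_k)-\inf f)\le2L(\Delta+\eta A+KL\eta^2/2).$$

So (9) gives $\mathrm{rms}(\|g_k\|^2)\le CK\gamma^2$.

The targets $h_l=g_k-w_l$ satisfy $\|h_{l+1}\|^2=\|h_l\|^2-2\gamma\langle h_l,p_l\rangle+\gamma^2$. Thus

$$\sum_l\langle h_l,p_l\rangle\le\frac{\|g_k\|^2}{2\gamma}+\frac{K\gamma}2,$$

and the right side has rms at most $CK\gamma$.

Deterministically, $\|h_l\|\le\sqrt{2L\Delta}+KL\eta+K\gamma\le4K\gamma$. The refresh underlying $\tilde v_j$ used at least $K$ samples, so $\mathrm{rms}(J)\le C/K$. Hence $\mathrm{rms}(J\sum_l\|h_l\|)\le CK\gamma$. Lemma A.4 and convexity now give

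$$\mathrm{rms}(\|\bar w_k-g_k\|)\le C\gamma.$$

The output satisfies

$$\|g(\hat x)\|\le\min\{\|g_{k_1}\|,\|g_{k_2}\|\}+\|\bar w_{k_1}-g_{k_1}\|+\|\bar w_{k_2}-g_{k_2}\|.$$

Now average over $k_1,k_2$ as well. The second moment of the minimum is at most $\mathbb E[\|g_{k_1}\|\|g_{k_2}\|]=\mathbb E(A/K)^2$. By (9),

$$\mathbb E\|g(\hat x)\|^2\le C\gamma^2.$$

### 5) Choice of parameters

In the first case of Theorem 1, substitution in (1) gives

$$\gamma^2\le C\Big(\frac{L\Delta}K+\frac{L\Delta}{\sqrt{MK}}+\frac{\sigma_0^2}{MK}\Big)=C\mathcal R.$$

In the second case, $\tau\le C(\bar\sigma/\sqrt K+\sqrt{\bar\sigma L\eta}+L\eta)$. The choice of $\eta$ then gives

$$\gamma^2\le C\Big(\frac{L\Delta}K+\Big(\frac{L\Delta\bar\sigma}{MK}\Big)^{2/3}+\frac{\bar\sigma^2}{MK}\Big).$$

Since $\bar\sigma^2<L\Delta\sqrt{MK}$, the middle term dominates the last one and attains the minimum in $\mathcal R$. Again $\gamma^2\le C\mathcal R$.

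Finally, each worker evaluates at most $2K+\lceil K/q\rceil\max\{q,n_0\}+2\max\{K,n_0\}\le CK$ gradients. □

## Appendix B: Proof for Theorem 3

We take $x_0=0$. Auxiliary symbols are local to this appendix.

### 1) A hidden direction

**Lemma B.1.** *Let $\theta$ be uniform on $\{\pm D^{-1/2}\}^D$. Given $\theta$, let $Y_1,\dots,Y_m$ be i.i.d. $\mathcal N(-\delta\theta,I/D)$, where $m\delta^2\le1/64$. Let $w$ be a function of the $Y_l$ and independent randomness, with $\|w\|\le2$. Then $\mathbb P(\langle\theta,w\rangle>1/2)\le e^{-D/128}$.*

*Proof.* If the $Y_l$ were centered, $w$ would be independent of $\theta$, and Hoeffding's inequality would bound the probability by $e^{-D/32}$. Under that centered law, the likelihood ratio of the true law has second moment $e^{m\delta^2D}\le e^{D/64}$. Apply Cauchy–Schwarz. □

### 2) The chain

Write $x=(x^0,\dots,x^T)$ with blocks in $\mathbb R^D$ and $T\geq1$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For unit vectors $\theta_0,\dots,\theta_T$, put

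$$\rho(y)=\frac y{\sqrt{1+\|y\|^2/4}},\qquad z_t=\langle\theta_t,\rho(x^t)\rangle,\qquad\Gamma_t=\Gamma(z_t),\qquad S_t=\sum_{s\ge t}\Gamma_s,$$

and let $\Gamma_{-1}=1$. A sample is $\zeta=(Z_1,\dots,Z_T)$. Its components are independent $\mathcal N(0,I/D)$ vectors, each replaced by zero if its norm exceeds $2$. Define

$$F(x)=-\sum_{t=0}^T\Gamma_{t-1}(z_t+2)+\frac{\|x\|^2}8,$$

$$Q(x,\zeta)=\sum_{t=1}^T\Gamma_{t-1}\big(1-\Gamma(S_t)\big)\langle Z_t,\rho(x^t)\rangle.$$

**Lemma B.2.** *There is an absolute constant $C_1\ge1$ such that:*

1. *$F(0)-\inf F\le6T$.*
2. *$\nabla Q(x,\zeta)$ is symmetric and vanishes at $x=0$.*
3. *$\|\nabla Q\|\le C_1$ and $\|\nabla^2F\|+\|\nabla^2Q\|\le C_1$.*
4. *$\|\nabla F(x)\|\ge1/6$ whenever $z_T<1$.*

*Proof.* Item 1 follows from $F(0)=-2$ and $F\ge-4(T+1)$. Item 2 holds because $Q$ is odd in $\zeta$ and vanishes near $x=0$.

For item 3, the map $\rho$ and its first two derivatives are bounded independently of $D$. So $\nabla^2F$ is block tridiagonal with bounded blocks, and is bounded.

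Only indices in $\mathcal I=\{t\ge1:S_t<1\}$ contribute to the derivatives of $Q$ at $x$. This set is a final segment of $\{1,\dots,T\}$, so $\sum_{t\in\mathcal I}\Gamma_{t-1}\le2$. Since $\Gamma\ge0$ and $\Gamma''$ is bounded, $(\Gamma')^2\le C\Gamma$. For $t\in\mathcal I$ this gives $\|\nabla S_t\|^2\le CS_t\le C$. Also $\nabla^2S_t$ is block diagonal and bounded. Hence $1-\Gamma(S_t)$ has bounded first and second derivatives.

The factor $\Gamma_{t-1}\langle Z_t,\rho(x^t)\rangle$ depends only on blocks $t-1$ and $t$. Its value, gradient and Hessian are bounded by $C\Gamma_{t-1}$, $C\sqrt{\Gamma_{t-1}}$ and $C$, respectively. For a unit vector $v$, let $\pi_t$ be the norm of its restriction to these two blocks, so that $\sum_t\pi_t^2\le2$. Then

$$|\partial_vQ|+|\partial_v^2Q|\le C\sum_{t\in\mathcal I}\big(\pi_t^2+\pi_t\sqrt{\Gamma_{t-1}}+\Gamma_{t-1}\big)\le C.$$

For item 4, let $t$ be the first index with $z_t<1$, so that $\Gamma_{t-1}=1$. Abbreviate $z=z_t$, $\theta=\theta_t$, $\rho=\rho(x^t)$ and $w=(1-\|\rho\|^2/4)^{-1/2}$. Then $x^t=w\rho$, and the Jacobian of $\rho$ is $(I-\rho\rho^\top/4)/w$. Block $t$ of $\nabla F$ is therefore

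$$b=-\frac aw\theta+\Big(\frac{az}{4w}+\frac w4\Big)\rho,$$

where $a=1+\Gamma'(z)(z_{t+1}+2)\ge1$ if $t<T$, and $a=1$ if $t=T$. There are three cases.

- If $\|\rho\|^2\le2$, then $w\le\sqrt2$ and $\langle\theta,b\rangle=-\frac aw(1-z^2/4)+wz/4$. This is at most $-1/(4\sqrt2)$ for $0\le z<1$, and at most $-1/(2\sqrt2)$ for $z<0$.
- If $\|\rho\|^2>2$ and $z\ge0$, the component of $b$ orthogonal to $\theta$ has norm at least $\frac14\sqrt{\|\rho\|^2-z^2}\ge\frac14$.
- If $\|\rho\|^2>2$ and $z<0$, then $\langle\rho,b\rangle=-az/w^3+w\|\rho\|^2/4\ge\|\rho\|^2/4$.

In each case $\|b\|\ge1/6$. □

**Lemma B.3.** *Let $0<\delta\le1$, $r=1+\lfloor1/(64M\delta^2)\rfloor$ and $T=\lceil(K+1)/r\rceil$. Let $D$ be large enough in terms of $M,K,T$. For every $(M,K)$-algorithm run on the sample losses $\delta F+Q$, there are $\theta_0,\dots,\theta_T$ such that $\|\nabla F(\hat x)\|\ge1/6$ with probability at least $1/2$.*

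*Proof.* Fix $\theta_0$ and draw $\theta_1,\dots,\theta_T$ independently as in Lemma B.1. Treat the output as a query in round $K+1$. Group the rounds into phases $1,\dots,T$ of $r$ rounds each, the last possibly shorter.

Consider a surrogate oracle that uses untruncated Gaussian vectors. In phase $t$, it replaces $\Gamma_s$ by zero for all $s\ge t$ before differentiating. The summands of index greater than $t$ then vanish, and those of index $t$ combine to

$$\Gamma_{t-1}\big(\langle Z_t-\delta\theta_t,\rho(x^t)\rangle-2\delta\big).$$

A query in phase $t$ is thus independent of $\theta_s$ for $s>t$. It depends on $\theta_t$ only through at most $(r-1)M$ vectors $Z_t-\delta\theta_t$, belonging to the samples queried in earlier rounds of that phase.

List these vectors in order of first use within the phase. Conditional on all the $\theta_s$, the sample components of index below $t$ and the algorithm's randomness, they are i.i.d. $\mathcal N(-\delta\theta_t,I/D)$. Since $(r-1)M\delta^2\le1/64$, Lemma B.1 applies. A union bound shows that, outside an event of probability $(MK+1)Te^{-D/128}$, every query in every phase $t$ has $z_s\le1/2$ for all $s\ge t$.

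At most $MK$ samples are used, so truncation changes one of them with probability at most $MKTe^{-cD}$. For large $D$, the two exceptional events have total probability at most $1/2$.

Outside them, the true and surrogate runs coincide by induction, because $\Gamma$ and $\Gamma'$ vanish on $(-\infty,1/2]$. The output then has $z_T\le1/2$, and Lemma B.2 applies. Averaging over the $\theta_t$ yields a fixed choice with the claimed property. □

### 3) Scaling

For $\lambda>0$, take the sample loss

$$\frac{L\lambda^2}{C_1}\big(\delta F(x/\lambda)+Q(x/\lambda,\zeta)\big).$$

It satisfies Assumptions 2 and 3. Its noise is zero at $x_0$ and has norm at most $L\lambda$ everywhere. Its initial gap is at most $6L\lambda^2\delta T$. By Lemma B.3, the output has gradient norm at least $L\lambda\delta/(6C_1)$ with probability at least $1/2$. Put $N=MK$.

*The term $L\Delta/K$.* Take $\delta=1$ and omit $Q$. Then $r=1$ and $T=K+1$. The proof of Lemma B.3 still applies, since no answer from phase $t$ precedes a query of that phase. The choice $\lambda^2=\Delta/(12LK)$ gives gap at most $\Delta$ and squared gradient norm at least $cL\Delta/K$.

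*The minimum term.* Put $s=\min\{\bar\sigma,(L\Delta)^{1/2}N^{1/4}\}$. The minimum in $\mathcal R$ equals $(L\Delta s/N)^{2/3}$. If $s^2<L\Delta/N$, this is at most $L\Delta/K$ and is already covered. Otherwise take

$$\lambda=\frac s{28L},\qquad\delta=\Big(\frac{L\Delta}{s^2N}\Big)^{1/3}\in[N^{-1/2},1].$$

Then $T\le1+128N\delta^2\le129N\delta^2$. The gap is at most $774L\lambda^2N\delta^3\le\Delta$, and the noise is at most $\bar\sigma$. The squared gradient norm is at least $cs^2\delta^2=c(L\Delta s/N)^{2/3}$.

*The term $\sigma_0^2/N$.* On $\mathbb R^D$, take $\theta$ as in Lemma B.1 and

$$G(x,Z)=Lx+\frac{\sigma_0}2(Z-\delta\theta),\qquad Z\sim\mathcal N(0,I/D),\qquad\delta^2=\min\Big\{\frac1{64N},\frac{L\Delta}{\sigma_0^2}\Big\}.$$

The objective is quadratic, with gap $\sigma_0^2\delta^2/(8L)\le\Delta$. Condition (2) holds by Markov's inequality.

With $w=2L\hat x/(\sigma_0\delta)$, we have $\nabla f(\hat x)=\frac12\sigma_0\delta(w-\theta)$. If $\|w-\theta\|<1/2$, then $\|w\|\le2$ and $\langle\theta,w\rangle>1/2$. Apply Lemma B.1 to $w\mathbf 1\{\|w\|\le2\}$ with $D$ large. For some $\theta$, with probability at least $1/2$,

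$$\|\nabla f(\hat x)\|^2\ge\sigma_0^2\delta^2/16\ge c\min\{\sigma_0^2/N,L\Delta\}.$$

The largest of the three bounds is at least $c\min\{\mathcal R,L\Delta\}$. □
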